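# A short proof for the adaptive proximal method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the complexity theorem of Stonyakin, Gasnikov, Dvurechensky and Titov for the adaptive mirror prox method with a Lipschitz field. The two points computed in an iteration minimize two affine functions, and the acceptance test compares these functions at one point. This yields the main estimate without the three-point identity or any lemma on prox-mappings. The algorithm, the assumptions and the constants are unchanged, and the same argument covers an inexact oracle.

---

Variational inequalities (VIs) give a common form to convex minimization, saddle-point problems and equilibrium models; see [1].

Nemirovski's mirror prox method [3] carries Korpelevich's extragradient method [2] over to non-Euclidean norms. Stonyakin, Gasnikov, Dvurechensky and Titov [5] combined it with backtracking in the manner of Nesterov [4]. They proved that $\lceil 2LR^2/\varepsilon\rceil$ iterations suffice, although the method does not know the Lipschitz constant $L$. Their proof rests on the three-point identity of Chen and Teboulle [6] and the prox inequality derived from it. The shortest analysis of mirror prox known to me, due to Cohen, Sidford and Tian [7, Proposition 1], starts from the same prox inequality. Versions of the identity also appear in the later extensions [8, 9]. Below, the identity, the prox inequality and the algebra that follows them are replaced by the single chain (5). Remark 2 compares the arguments. The theorems are numbered as in [5].

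Let $Q\subset\mathbb R^n$ be a convex compact set with more than one point, and let $g:Q\to\mathbb R^n$. The *strong* VI asks for $x_*\in Q$ such that $\langle g(x_*),x_*-u\rangle\le0$ for all $u\in Q$. The *weak* VI, considered for monotone $g$, asks instead that $\langle g(u),x_*-u\rangle\le0$ for all $u\in Q$.

Fix any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and a function $d$ that is differentiable and 1-strongly convex on $Q$ in this norm. Its Bregman divergence is

$$
V(u,w)=d(u)-d(w)-\langle\nabla d(w),u-w\rangle\ \ge\ \tfrac12\|u-w\|^2. \tag{1}
$$

Given $\varepsilon>0$ and an initial guess $L^0>0$, put

$$
x^0=\arg\min_{u\in Q}d(u),\qquad R^2=\max_{u\in Q}V(u,x^0),\qquad S_N=\sum_{k=0}^{N-1}\frac1{L^{k+1}},
$$

where the numbers $L^{k+1}$ are produced by the following method of [5].

> **Algorithm 1.** For $k=0,1,2,\dots$:
>
> 1. Set $x=x^k$ and $M=L^k/2$.
> 2. Compute
> $$y=\arg\min_{u\in Q}\{\langle g(x),u-x\rangle+MV(u,x)\},$$
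> $$z=\arg\min_{u\in Q}\{\langle g(y),u-x\rangle+MV(u,x)\}.$$
> 3. If the test
> $$\langle g(y)-g(x),y-z\rangle\le M\,[V(y,x)+V(z,y)] \tag{2}$$
> fails, double $M$ and return to step 2.
> 4. Set $y^{k+1}=y$, $x^{k+1}=z$ and $L^{k+1}=M$.
> 5. Stop if $S_{k+1}\ge R^2/\varepsilon$.

**Theorem 1.** *For any field $g$, after $N$ iterations of Algorithm 1 and for every $u\in Q$,*

$$
\sum_{k=0}^{N-1}\frac1{L^{k+1}}\langle g(y^{k+1}),y^{k+1}-u\rangle\le V(u,x^0)-V(u,x^N). \tag{3}
$$

*Proof.* With the values $x,y,z,M$ accepted at iteration $k$, put

$$
\begin{aligned}
A(u)&=\langle g(x),u-y\rangle+M\,[V(u,x)-V(u,y)-V(y,x)],\\
B(u)&=\langle g(y),u-y\rangle+M\,[V(u,x)-V(u,z)].
\end{aligned} \tag{4}
$$

Both functions are affine, because $d(u)$ cancels. Up to a constant, $A$ is the objective defining $y$ minus $MV(\cdot,y)$, and $V(\cdot,y)$ has zero gradient at $y$. So, up to a constant, $A$ is the linearization of that objective at $y$. A minimizer of a differentiable function on a convex set also minimizes the linearization at that point; this is the first-order optimality condition. Hence $y$ minimizes $A$ on $Q$. For the same reason, $z$ minimizes $B$.

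The test (2) says exactly that $A(z)\le B(z)$. Therefore

$$
0=A(y)\le A(z)\le B(z)\le B(u). \tag{5}
$$

Summing the inequalities $B(u)/M\ge0$ over $k$ gives (3). ∎

Now suppose that, for some $L>0$,

$$
\|g(x)-g(y)\|_*\le L\|x-y\|\qquad\text{for all }x,y\in Q. \tag{6}
$$

The iterations are counted in the usual way [4, 5]. By (6), the inequality $st\le(s^2+t^2)/2$ and (1),

$$
\langle g(y)-g(x),y-z\rangle\le L\|y-x\|\,\|y-z\|\le L\,[V(y,x)+V(z,y)].
$$

So every $M\ge L$ passes the test, and every iteration ends. The accepted value is either the first trial or twice a rejected one, whence

$$
L^{k+1}\le\max\{L^k/2,\ 2L\}. \tag{7}
$$

If $L^0\le2L$, then all $L^k\le2L$, so $S_N\ge N/(2L)$. This reaches $R^2/\varepsilon$ once $N\ge 2LR^2/\varepsilon$. When the method stops, the right side of (3) is at most $R^2\le\varepsilon S_N$. Since a minimum never exceeds a weighted mean, the main theorem follows.

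**Theorem 2.** *If $g$ satisfies (6) and $L^0\le2L$, then Algorithm 1 stops after*

$$
N\le\left\lceil\frac{2LR^2}{\varepsilon}\right\rceil
$$

*iterations. Whenever it stops, whatever the value of $L^0$,*

$$
\max_{u\in Q}\,\min_{0\le k<N}\langle g(y^{k+1}),y^{k+1}-u\rangle
\le\frac1{S_N}\max_{u\in Q}\sum_{k=0}^{N-1}\frac{\langle g(y^{k+1}),y^{k+1}-u\rangle}{L^{k+1}}
\le\varepsilon. \tag{8}
$$

**Remark 1.** The statement in [5] attaches the condition $L^0\le2L$ to (8), but the derivation there uses it for the iteration count, as above. The count does need a bound on $L^0$. Indeed, $L^k\ge2^{-k}L^0$ gives $S_N<2^{N+1}/L^0$, so the number of iterations tends to infinity with $L^0$.

For an arbitrary $L^0$, let $m\ge0$ be the least integer with $L^0\le2^{m+2}L$. By (7), $L^k\le2L$ for all $k>m$. Hence the method stops within $m+\lceil2LR^2/\varepsilon\rceil$ iterations.

**Remark 2.** The proofs of the estimate (3) in [5] and, for a constant step, in [7] have three stages.

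1. The optimality condition for $w=\arg\min_{u\in Q}\{\langle p,u\rangle+MV(u,x)\}$ is written out and converted, by the three-point identity, into the prox inequality
$$\langle p,w-u\rangle\le M\,[V(u,x)-V(u,w)-V(w,x)].$$
In [7] this stage is a separate lemma (Lemma 15).
2. The product $\langle g(y),y-u\rangle$ is split into three products.
3. Two of these are bounded by the prox inequality and the third by (2), and three pairs of divergences are cancelled.

The proof above draws on the same information about an iteration, namely the two minimizations and the test. Written out, the first and last inequalities in (5) are the two instances of the prox inequality. The saving lies in how they are obtained and combined. The three-point identity is an explicit formula for the affine function $V(\cdot,x)-V(\cdot,w)$, whereas (5) needs only the classical fact that this function is affine. No slope is computed, and the three inequalities combine by transitivity, with nothing to split or regroup.

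The intermediate inequality $B(z)\ge0$ is also known. It is the rule that ends the inner loop in [3], and a form of it is the backtracking condition in Tseng's treatment [10].

**Remark 3.** If $g$ is monotone, then $\langle g(u),y^{k+1}-u\rangle\le\langle g(y^{k+1}),y^{k+1}-u\rangle$. As in [3, 5], inequality (8) then gives an $\varepsilon$-solution of the weak VI:

$$
\max_{u\in Q}\langle g(u),\widetilde y-u\rangle\le\varepsilon,
\qquad
\widetilde y=\frac1{S_N}\sum_{k=0}^{N-1}\frac{y^{k+1}}{L^{k+1}}.
$$

Finally, consider the inexact oracle of [5], with controlled error $\varepsilon/2$ and uncontrolled error $\delta_u$. Put $\delta=\varepsilon/2+\delta_u$. The oracle supplies a field $\widetilde g$ such that, for some $L=L(\varepsilon/2)>0$,

$$
\langle\widetilde g(y)-\widetilde g(x),y-z\rangle\le L\,[V(y,x)+V(z,y)]+\delta
\qquad\text{for all }x,y,z\in Q. \tag{9}
$$

> **Algorithm 2.** Run Algorithm 1 with $\widetilde g$ in place of $g$, with $\delta$ added to the right side of (2), and with the stopping rule $S_{k+1}\ge2R^2/\varepsilon$.

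**Theorem 3.** *Assume (9). After $N\ge1$ iterations of Algorithm 2 and for every $u\in Q$,*

$$
\frac1{S_N}\sum_{k=0}^{N-1}\frac{\langle\widetilde g(y^{k+1}),y^{k+1}-u\rangle}{L^{k+1}}
\le\frac{V(u,x^0)-V(u,x^N)}{S_N}+\frac\varepsilon2+\delta_u. \tag{10}
$$

*When the method stops, the right side is at most $\varepsilon+\delta_u$. If $L^0\le2L$, it stops within $\lceil4LR^2/\varepsilon\rceil$ iterations.*

*Proof.* Define $A$ and $B$ by (4), with $\widetilde g$ in place of $g$. The chain (5) becomes

$$
0=A(y)\le A(z)\le B(z)+\delta\le B(u)+\delta.
$$

Divide by $M=L^{k+1}$, sum over $k$ and divide by $S_N$ to obtain (10). The stopping rule gives $R^2/S_N\le\varepsilon/2$, which proves the second claim. By (9), every $M\ge L$ passes the test, so (7) holds again. For $L^0\le2L$ this gives $S_N\ge N/(2L)$, and the iteration bound follows. ∎
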